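# The Sample Complexity of Mode-Seeking Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider imitation learning from unlabeled demonstrations generated by a mixture of $k$ policies in a finite class $\Pi$. Ke et al. proposed that the learner should collapse onto one mode instead of learning them all. We determine, up to logarithmic factors, how much data this takes. If some mode is deterministic and has weight $w\le 1/3$, then
$$\tilde\Theta\big(\min\{k,\,1/w^2\}\,\log|\Pi|\,/\,\varepsilon\big)$$
demonstrations are necessary and sufficient to find a policy that, except with probability $\varepsilon$, does only what the demonstrators do. For a stochastic mode, $1/w^2$ becomes $B/w^2$, where $B$ measures how diffuse the mode is. The upper bound uses no rollouts and does not depend on the horizon or on the numbers of states and actions. The lower bound holds even when the dynamics are known. Our main tool is an offline estimator of trajectory $f$-divergences whose sample size is independent of $k$. We show that no such estimator exists for the state-action divergences used by GAIL and its variants.

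**Keywords:** imitation learning, $f$-divergences, mixtures, minimax rates

## 1 Introduction

Large demonstration sets are pooled from many people who solve the same task in different ways. Ke et al. [1] argued that a learner needs only one of these ways. They proposed to find it by minimizing a mode-seeking divergence such as reverse KL. They also identified the obstacle: their estimators only bound the divergence from below, and reverse KL may take exponentially many samples to estimate. Is one mode really cheaper to learn than all of them?

Consider drivers passing an obstacle. A third of them always go left. The others go right when a subtle cue shows that the lane is clear, which happens half of the time. Otherwise they perform a maneuver of their own. The policies "always left" and "always right" each agree with a third of the data. The first is a mode, while the second is a *decoy* that crashes half of the time. Exposing the decoy seems to require learning the other drivers, which is the cost that mode-seeking was meant to avoid.

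Our key observation is that the crowd only needs to be understood along the candidate's own trajectories. There, a small random committee of demonstrators approximates the density ratio of the whole population. The committee can be far from the population as a distribution, so likelihood methods do not apply directly. We instead let committees bet against each other, with a payoff that can be computed without the dynamics.

The contributions and the plan of the paper are:

1. We find the minimax sample complexity of mode-seeking imitation, up to logarithmic factors (Section 3).
2. We give an offline, horizon-free estimator of the trajectory divergence that has both upper and lower guarantees (Section 4). It collapses safely, and it minimizes Jensen–Shannon, total variation and floored reverse KL to any additive accuracy (Section 5).
3. We prove matching lower bounds, and show that state-action divergences can be harder to minimize than trajectory divergences by a factor of order $k$ (Section 6).

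## 2 Related Work

The divergence view of imitation is due to Ke et al. [1] and Ghasemipour et al. [2]. It builds on GAIL [3] and on variational divergence estimation [4]. Its case for mode-seeking rests on examples and experiments. InfoGAIL [5] takes the other route and recovers every mode.

The closest finite-sample guarantees concern learning the whole distribution. Foster, Block and Misra [6] show that log-loss behavior cloning is horizon-free. Applied to mixtures of $k$ policies, their analysis gives about $k\log|\Pi|/\varepsilon$ demonstrations. Rohatgi et al. [7] compete with the best single policy in Hellinger distance up to a constant factor. That guarantee is vacuous here, because every single policy can be far from the mixture. Sheebaelhamd et al. [8] obtain minimax rates for several Pareto-optimal experts in tabular problems.

Liu, Wei and Zimmert [9] give minimax guarantees for trajectory reverse KL when the teacher reveals its action probabilities. Our learner sees only samples. Joshi et al. [10] and Hanneke et al. [11] also ask for one correct behavior, and assume a class of possible correct-answer sets. In our setting these sets are unions of $k$ supports, and the bound of [10] is again $k\log|\Pi|/\varepsilon$. Elsewhere, a single mixture component is found by using side information [12] or by returning a list [13].

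Our proofs borrow several ideas. Sampling a committee is Maurey's argument [14], and estimation by pairwise robust tests follows Birgé [15]. Betting against a continuous path that fluctuates too little comes from game-theoretic probability [16]. Revealing a random variable through a Gaussian channel is stochastic localization [17, 18]. Hiding a random subset inside a decoy resembles the lower bound of Bousquet, Kane and Moran [19].

## 3 Problem Formulation

**Preliminaries.** We use a reward-free MDP with finite state and action sets and horizon $T$. Policies may be stochastic and may depend on the history. A policy $\pi$ induces a law $\rho_\pi$ on trajectories $\tau=(s_0,a_1,s_1,\dots,a_T,s_T)$. We write $\mathbb P_\pi$ and $\mathbb E_\pi$ for probability and expectation over its rollouts. The symbols $C$ and $c_0$ denote positive universal constants.

The learner knows a finite class $\Pi$ with $|\Pi|\ge2$. The *population* is an unknown distribution $\mu$ on $\Pi$, and its *modes* are the policies of positive weight. The learner receives $n$ independent trajectories from
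$$\rho^*=\sum_{\pi'\in\Pi}\mu(\pi')\,\rho_{\pi'} .$$
An *offline* algorithm has no other access to the dynamics or to the demonstrators.

**Trajectory divergences.** Let $r_\pi=\rho^*/\rho_\pi$ on the support of $\rho_\pi$. Let $f$ be convex with $f(1)=0$, and define $f(0)$ as a limit. Suppose that $f'(\infty)=\lim_{u\to\infty}f(u)/u$ is finite, as it is for reverse KL, Jensen–Shannon, Hellinger and total variation. Then
$$D_f(\rho^*,\rho_\pi)=\mathbb E_\pi\,\varphi_f(r_\pi),\qquad \varphi_f(u)=f(u)+f'(\infty)(1-u). \tag{1}$$
The function $\varphi_f$ is convex and nonincreasing.

**Spread.** Along any sequence whose actions have positive probability under $\pi$, let
$$L^{\pi'}_i=\prod_{j\le i}\frac{\pi'(a_j\mid s_0,a_1,\dots,s_{j-1})}{\pi(a_j\mid s_0,a_1,\dots,s_{j-1})}. \tag{2}$$
The *spread* of $\pi$ is the maximum of (2) over all $\pi'\in\Pi$, all $i$ and all such sequences. Let $\Pi_B$ be the set of policies in $\Pi$ with spread at most $B$. Every deterministic policy has spread 1, whatever the dynamics and the rest of the class. So does every member of a class whose policies are all uniform on action sets of the same size.

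**Imitation learning as safe collapse.** Suppose that some mode has weight at least $w$. We call a policy $\pi$ *$\varepsilon$-safe* if
$$\rho_\pi(E)\le\frac6w\,\rho^*(E)+\varepsilon\qquad\text{for every set } E \text{ of trajectories.}$$
If the demonstrators never crash, such a policy crashes with probability at most $\varepsilon$. The factor is of the natural order, since the mode itself guarantees only $1/w$. We do not ask for the mode's identity, because different populations can produce the same $\rho^*$.

**Theorem 1 (Proof in Appendices D and E).** *Let $k$ and $B$ be positive integers. Consider populations with at most $k$ modes, one of which lies in $\Pi_B$ and has weight at least $w$. Put $q=\min\{k,B/w^2\}$.*

*(a) For every MDP and every class $\Pi$, an offline algorithm given $k,w,B$ returns an $\varepsilon$-safe policy with probability at least $1-\delta$ whenever*
$$n\ge C\,\frac{q\log(|\Pi|/\delta)}{\varepsilon}\,\log^{14}\frac{2B}{w\varepsilon}.$$

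*(b) Let $k\ge2$, $w\le1/3$, $\varepsilon\le1/10$ and $N\ge(120q)^8$. There are an MDP with $T=1$ and a class with $|\Pi|\le N$ for which the following holds. If $n\le c_0\,q\log N/\varepsilon$, then for every algorithm there is such a population on which, with probability at least $1/9$, the output $\hat\pi$ has $\rho_{\hat\pi}(\rho^*=0)>\varepsilon$. The algorithm may know the dynamics and may output any policy.*

In the worst case, therefore, one deterministic mode is cheaper than all $k$ modes precisely when $w\gg1/\sqrt k$, up to logarithms. If the demonstrations of that mode were labeled, about $\log|\Pi|/(w\varepsilon)$ would suffice by [6]. For large $k$, the missing labels cost one more factor of $1/w$.

## 4 Framework for Offline Divergence Estimation

Fix $\alpha,\gamma\in(0,1/2]$ and $\varepsilon\in(0,1)$. Let $\varphi:[0,\infty)\to[0,1]$ be nonincreasing and constant on $[0,\gamma]$. We will estimate $\mathbb E_\pi\varphi(r_\pi)$ for every $\pi\in\Pi_B$, using the parameters
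$$\varepsilon_0=\frac\varepsilon8,\quad \ell=\log\frac{B}{\alpha\gamma\varepsilon_0},\quad \lambda=\frac{132\,\ell}{\alpha},\quad \eta=\frac1{36\lambda^3},\quad m=\Big\lceil\frac{CB\ell}{\eta^2\gamma}\Big\rceil .$$

### 4.1 Density ratios in continuous time

Fix $\pi\in\Pi_B$. We replay a rollout of $\pi$ in slow motion, so that the ratios (2) have no jumps. Step $i$ occupies the time interval $[i-1,i]$. Write $\pi(\cdot)$ and $\pi'(\cdot)$ for the action distributions at the current history, and $\mathcal A_i$ for the support of $\pi(\cdot)$.

- **First half of the step.** The state $s_{i-1}$ is revealed at time $i-1$. Then $L^{\pi'}_t$ decreases linearly from $L^{\pi'}_{i-1}$ to $L^{\pi'}_{i-1}\pi'(\mathcal A_i)$.
- **Second half of the step.** We reveal $y_u=u\mathbf 1_{a_i}+\beta_u$, where $\beta$ is an independent standard Brownian motion with one coordinate per action. A smooth clock takes $u$ from $0$ to $\infty$. The posterior $p_u(a)\propto\pi(a)e^{y_u(a)}$ is a continuous martingale that converges to the point mass at $a_i$. We set
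$$L^{\pi'}_t=L^{\pi'}_{i-1}\sum_{a\in\mathcal A_i}p_u(a)\frac{\pi'(a)}{\pi(a)}.$$

In the filtration of the revealed path, each $L^{\pi'}$ is a continuous supermartingale in $[0,B]$. It starts at 1 and agrees with (2) at integer times. Its drift and its brackets are explicit functions of the revealed path, since
$$d\langle p(a),p(a')\rangle=p(a)p(a')\,(\mathbf 1_a-p)\cdot(\mathbf 1_{a'}-p)\,du .$$
In particular, they do not involve the dynamics. For deterministic $\pi$ all brackets vanish, and the arguments below need only ordinary calculus.

The population's ratio is $G_t=\sum_{\pi'}\mu(\pi')L^{\pi'}_t$, and $G_T=r_\pi$. A *committee* is an average $b_t=\frac1m\sum_{j=1}^m L_t^{\pi_j}$ with $\pi_1,\dots,\pi_m\in\Pi$. There are at most $|\Pi|^m$ committees, and Appendix A shows that one of them tracks $G$ at all times on most paths.

We replay a demonstration in the same way, with one change. At the first step with $a_i\notin\mathcal A_i$, we kill it at a time $\sigma$ drawn uniformly from the first half of that step. If there is no such step, then $\sigma=\infty$.

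For a committee $b$, let $t_b$ be the first time at which $b_t=\gamma$, or $T$ if there is none. The importance-weighted loss of a demonstration is
$$Y^{b}=\mathbf 1\{t_b<\sigma\}\,\frac{\varphi(b_{t_b})}{b_{t_b}}. \tag{3}$$
This is useful if $b\approx G$. We now build a discriminator that detects when it is not.

### 4.2 A betting discriminator

Let $c$ be a second committee, the *challenger*, and put $R=c/b$. While $b$ is positive, write $db/b=dX^b-dK^b$. Here $X^b$ is a continuous local martingale, $K^b$ is nondecreasing, and both start at 0. Do the same for $c$, and define
$$V^b=K^b+2\langle X^b\rangle,\qquad V=V^b+V^c,$$
$$W=\varepsilon_0e^{-V}\cosh\lambda(R-1),\qquad A=\lambda\varepsilon_0e^{-V}\sinh\lambda(R-1).$$
One can view $W$ as the wealth of a gambler who holds $A$ units of an asset with price $R$. The gambler starts with $\varepsilon_0$ and becomes rich if the committees disagree. The discount $e^{-V}$ sets aside a reserve that will pay for approximation errors.

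The bet ends at the first time $t_c$ at which $t=t_b$, $W=1$, $V=64\ell$ or $|R-1|=\alpha/2$. Let $\hat A$ be the finite-variation part of $A$ under $\mathbb P_\pi$. Define a signed measure on $[0,t_c]$ and a statistic of the demonstration by
$$\omega=A_{t_c}\delta_{t_c}-d\hat A-\tfrac13W\,dV,\qquad Z^{b,c}=\int\mathbf 1\{t<\sigma\}\,\frac{\omega(dt)}{b_t}. \tag{4}$$

The mean of $Z^{b,c}$ is $\mathbb E_\pi\int(G/b)\,d\omega$. We will show that it is at most about 0 if $b\approx G$. If $c\approx G$, it is at least about the probability that the two committees separate.

### 4.3 The estimator

**Algorithm 1.** For each $\pi\in\Pi_B$:

1. Replay the $n$ demonstrations with independent auxiliary randomness.
2. Compute (3) and (4) for all committees $b$ and $c$.
3. With $\hat{\mathbb E}$ denoting the sample mean, set
$$\hat D(\pi)=\min_b\max_c\ \hat{\mathbb E}\big[Y^b+Z^{b,c}\big].$$

Return a policy $\hat\pi\in\Pi_B$ that minimizes $\hat D$.

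The guarantee allows the mixture model to be slightly wrong. Put $\tilde r_\pi=r_\pi\mathbf 1\{\min_tG_t>2\gamma\}$.

**Theorem 2 (Proof in Appendix C).** *Suppose the demonstrations are drawn independently from a law within total variation distance $\xi$ of $\rho^*$, and*
$$n\ge\frac{CB\,\ell^{14}\log(|\Pi|/\delta)}{\alpha^{12}\gamma^2\varepsilon}.$$
*Let $\varepsilon'=\varepsilon+C\ell^4\xi/(\alpha^3\gamma)$. With probability at least $1-\delta$, every $\pi\in\Pi_B$ satisfies*
$$(1-\alpha)\,\mathbb E_\pi\varphi\Big(\frac{r_\pi}{1-\alpha}\Big)-\varepsilon'\ \le\ \hat D(\pi)\ \le\ (1+\alpha)\,\mathbb E_\pi\varphi\big((1-\alpha)\tilde r_\pi\big)+\varepsilon'.$$

The population is arbitrary here, and its modes need not have bounded spread.

## 5 Multi-modal Demonstrations

**Collapsing safely.** Take $\alpha=1/2$, $\gamma=w/3$ and $\varphi(u)=\mathbf 1\{u\le\gamma\}$. If $\pi\in\Pi_B$ is a mode of weight at least $w$, then $L^\pi\equiv1$ and $G\ge w$ at all times. Theorem 2 gives $\hat D(\pi)\le\varepsilon'$, and so $\hat D(\hat\pi)\le\varepsilon'$. The left-hand inequality then gives $\rho_{\hat\pi}(r_{\hat\pi}\le w/6)\le4\varepsilon'$. Splitting any event $E$ according to whether $r_{\hat\pi}>w/6$, we obtain
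$$\rho_{\hat\pi}(E)\le\frac6w\,\rho^*(E)+4\varepsilon'. \tag{5}$$

**Minimizing $f$-divergences.** For a floor $\kappa\in(0,1]$, let $D_f^\kappa(\pi)=\mathbb E_\pi\varphi_f(\max\{r_\pi,\kappa\})$.

**Corollary 3 (Proof in Appendix D).** *Let $\alpha\in(0,1/2]$ and $F=\varphi_f(\kappa/2)-\varphi_f(B)$. For any population, $\tilde O\big(B\log(|\Pi|/\delta)/(\kappa^2\alpha^{15})\big)$ demonstrations suffice to estimate $D_f^\kappa(\pi)$ offline within $10\alpha F$, for all $\pi\in\Pi_B$ at once, with probability at least $1-\delta$.*

Minimizing the estimate gives a policy within $20\alpha F$ of the best in $\Pi_B$. For reverse KL, $F=\log(2B/\kappa)$. For Jensen–Shannon, Hellinger and total variation, the floor changes the divergence by at most $\varphi_f(0)-\varphi_f(\kappa)$, which tends to 0 with $\kappa$. These three divergences can therefore be minimized with approximation factor 1. Without an assumption on the data, the best factor for selecting from a class in total variation is 3 [19].

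**Known dynamics.** When $\rho_\pi$ can be computed, a simpler discriminator comes within one logarithm of the lower bound.

**Proposition 4 (Proof in Appendix D).** *In the setting of Theorem 1 with known dynamics, $C\frac{B}{w^2\varepsilon}\log\frac{|\Pi|}{\delta}\log\frac{2B}{w\varepsilon}$ demonstrations suffice to return an $\varepsilon$-safe policy with probability at least $1-\delta$.*

## 6 Lower Bounds

**Decoys.** Theorem 1(b) develops the example of the introduction. For $B=1$, the states are split into about $1/w$ blocks. In each block, a different group of demonstrators follows the decoy on a hidden half of the states. A demonstration is informative about a given block only if both the state and the demonstrator belong to it. This happens with probability about $w^2$.

The construction also explains two features of our results. First, some model of the other demonstrators is necessary. The bound grows without limit in $N$, even though the heavy mode is always one of two known policies. Second, the floor in reverse KL is necessary. For any $n$, taking $\varepsilon$ small gives an instance where the learner's reverse KL is infinite with probability at least $1/9$, while a mode has reverse KL at most $\log 3$.

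**State-action divergences.** Ke et al. replace trajectories by average state-action distributions because the trajectory space is exponentially large. For mixtures, this can make the problem harder.

**Theorem 5 (Proof in Appendix E).** *Let $f$ be strictly convex with $f'(\infty)<\infty$, and let $d\ge2\log_2(20k)$ be an integer. There are an MDP with $T=2$, a class of at most $7k2^d$ deterministic policies, and two members $\pi_L,\pi_R$ with the following property. Take any algorithm that knows the dynamics and chooses between $\pi_L$ and $\pi_R$ from $n\le3kd/4$ demonstrations. For some population with $2k+1$ modes, their state-action divergences from the expert differ by at least*
$$\tfrac14\big[f(0)+f(1/3)-2f(1/6)\big]>0,$$
*and the algorithm chooses the worse one with probability at least $2/5$.*

To constant accuracy, the Jensen–Shannon objective of GAIL thus requires $\Omega(k\log|\Pi|)$ demonstrations. By Corollary 3, its trajectory version requires only $O(\log|\Pi|)$ for deterministic candidates.

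## 7 Discussion

We have shown that the cost of mode-seeking imitation stops growing with the number of modes once $k$ exceeds $B/w^2$. Rollouts improve the worst-case number of demonstrations by at most logarithmic factors.

These results are statistical. Algorithm 1 enumerates committees and is not computationally efficient, and we have not optimized the powers of $\ell$ and $\alpha$. The spread of a policy with Gaussian-like noise can be exponential in the horizon. In that case our bound falls back to $k\log|\Pi|/\varepsilon$. Theorem 1(b) shows that this is unavoidable for general classes of large spread, but particular classes may allow better rates. Characterizing those classes, and finding efficient algorithms, are natural next questions.

# Appendix

In Appendices A–C we fix $\pi\in\Pi_B$. We write $\mathbb E^*$ for expectation over a replayed demonstration from $\rho^*$, and $\|\omega\|$ for total variation mass. We also put
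$$M=\frac{65\lambda^3\ell}{\gamma},\qquad p_0=\frac{\varepsilon_0}{2BM}.$$

## A Approximating the Population by a Committee

We begin by relating demonstrations to rollouts.

**Lemma 1 (Change of measure).** *Let $\zeta$ be a random signed measure on $[0,T]$ with bounded total variation. Suppose it is the sum of a measure with an adapted density and an atom at a stopping time, whose mass is known at that time. Then*
$$\mathbb E^*\int\mathbf 1\{t<\sigma\}\,d\zeta=\mathbb E_\pi\int G\,d\zeta .$$

*Proof.* We first show that
$$\mathbb E^*[H\,\mathbf 1\{t<\sigma\}]=\mathbb E_\pi[HG_t]$$
for every bounded function $H$ of the path up to time $t$. By linearity it suffices to treat a single demonstrator $\pi'$.

The transition probabilities cancel, so surviving histories at time $i-1$ have density $L^{\pi'}_{i-1}$ with respect to $\mathbb P_\pi$. During the first half of step $i$, the conditional probability of survival falls linearly from 1 to $\pi'(\mathcal A_i)$. During the second half, the likelihood of the channel output given action $a$ is proportional to $e^{y_u(a)}$. The density is therefore $L^{\pi'}_{i-1}$ times
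$$\frac{\sum_{a\in\mathcal A_i}\pi'(a)e^{y_u(a)}}{\sum_{a\in\mathcal A_i}\pi(a)e^{y_u(a)}}=\sum_{a\in\mathcal A_i}p_u(a)\frac{\pi'(a)}{\pi(a)}.$$
In both halves the density equals $L^{\pi'}_t$, as claimed.

The identity extends by summation to stopping times with finitely many values. It extends to all stopping times by approximation from above, since $G_t$ and $\mathbf 1\{t<\sigma\}$ are bounded and right-continuous. This handles the atom, and Fubini's theorem handles the density. ∎

The next lemma removes the dependence on both $k$ and $T$.

**Lemma 2 (Uniform approximation).** *There are a committee $b^\circ$ and an event $\mathcal G$ with $\mathbb P_\pi(\mathcal G)\ge1-p_0$ on which*
$$|b^\circ_t-G_t|\le\eta\max\{G_t,\gamma\}\qquad\text{for all }t\in[0,T].$$

*Proof.* Let $\Delta=\eta\gamma/4$. Write $\operatorname{osc}$ for the maximum minus the minimum over an interval. Cut $[0,T]$ greedily, ending each interval as soon as $\sum_{\pi'}\mu(\pi')\operatorname{osc}L^{\pi'}$ reaches $\Delta$. The endpoints are stopping times. Let $J$ be the number of completed intervals, so that there are at most $J+1$ in all.

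We first bound $J$. For a fixed $\pi'$, write $L=S-K$, where $S$ is a continuous martingale and $K$ collects the decrements on first halves. Then $\mathbb E_\pi K_T\le1$. Itô's formula for $L^2$ gives
$$\mathbb E_\pi\langle S\rangle_T=\mathbb E_\pi L_T^2-1+2\,\mathbb E_\pi\!\int L\,dK\le3B.$$
Since $\operatorname{osc}L\le B$, each interval satisfies $(\operatorname{osc}L)^2\le2(\operatorname{osc}S)^2+2B\operatorname{osc}K$. By Doob's inequality, the sum of $(\operatorname{osc}S)^2$ over the intervals has mean at most $16\,\mathbb E_\pi\langle S\rangle_T$. Hence the sum of $(\operatorname{osc}L)^2$ has mean at most $100B$.

Averaging over $\mu$ and applying Jensen's inequality gives $\Delta^2\,\mathbb E_\pi J\le100B$. By Markov's inequality, $J\le J_0:=200B/(p_0\Delta^2)$ except with probability $p_0/2$.

Now fix a path with $J\le J_0$, and draw the $m$ members of a committee $b$ independently from $\mu$. On each interval, the maximum and the minimum of $L^{\pi'}$ are functions of $\pi'$ with values in $[0,B]$. Let $v$ be the $\mu$-mean of either one. By Bernstein's inequality, its committee average is within $\frac\eta2\max\{v,\gamma\}$ of $v$, except with probability $2e^{-m\eta^2\gamma/(12B)}$. Since $\log(J_0/p_0)=O(\ell)$, our choice of $m$ makes all these bounds hold together except with probability $p_0/2$.

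On each interval, $b_t$ lies between the two committee averages. Also $G_t$ lies between the two means, which differ by at most $\Delta$. Therefore
$$|b_t-G_t|\le\Delta+\tfrac\eta2\big(\max\{G_t,\gamma\}+\Delta\big)\le\eta\max\{G_t,\gamma\}.$$
This fails with probability at most $p_0$ over the path and the committee together. So some fixed committee has the stated property. ∎

## B Analysis of the Bet

**Lemma 3 (Payoff).** *Fix committees $b$ and $c$, and let $I=\int_0^{t_c}W\,dV$. Then:*

1. $\|\omega\|\le\gamma M$ *and* $\mathbb E_\pi\|\omega\|\le\lambda\varepsilon_0+3\lambda^3\,\mathbb E_\pi I$.
2. $\mathbb E_\pi\int d\omega=-\frac13\mathbb E_\pi I$.
3. $\mathbb E_\pi\int R\,d\omega\ge\mathbb P_\pi(t_c<t_b)-2\varepsilon_0+\frac13\mathbb E_\pi I$.

*Proof.* On $[0,t_c]$ we have
$$b\ge\gamma,\qquad \tfrac34\le R\le\tfrac54,\qquad W\le1,\qquad V\le64\ell,\qquad |A|\le\lambda W.$$
Itô's formula gives
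$$dR/R=dX^c-dX^b-dK^c+dK^b+d\langle X^b\rangle-d\langle X^b,X^c\rangle .$$
Let $\hat R$ be the finite-variation part of $R$. By the definition of $V$,
$$|d\hat R|\le\tfrac54\,dV,\qquad d\langle R\rangle\le\tfrac{25}{16}\,dV. \tag{6}$$
So the stochastic integrals below have bounded brackets and mean zero. A second use of Itô's formula gives
$$dW=A\,dR+\tfrac12\lambda^2W\,d\langle R\rangle-W\,dV, \tag{7}$$
$$dA=\lambda^2W\,dR+\tfrac12\lambda^2A\,d\langle R\rangle-A\,dV. \tag{8}$$

*Part 1.* The measure $d\hat A$ is obtained from (8) by replacing $dR$ with $d\hat R$. Using (6) and $\lambda\ge264$,
$$|d\hat A|\le\big(\tfrac54\lambda^2+\tfrac{25}{32}\lambda^3+\lambda\big)W\,dV\le\lambda^3W\,dV .$$
Hence $\|\omega\|\le\lambda W_{t_c}+(\lambda^3+\frac13)I$. Since $I\le64\ell$, this is at most $65\lambda^3\ell=\gamma M$. By (6) and (7), $\mathbb E_\pi W_{t_c}\le\varepsilon_0+\lambda^2\mathbb E_\pi I$. This gives the bound on the mean.

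*Part 2.* The process $A-\hat A$ is a martingale that starts at $A_0=0$. So the first two terms of $\omega$ cancel in expectation.

*Part 3.* By (8), $d\langle A,R\rangle=\lambda^2W\,d\langle R\rangle$. Integrating by parts and then using (7),
$$\mathbb E_\pi\Big[A_{t_c}R_{t_c}-\int R\,d\hat A\Big]=\mathbb E_\pi\Big[\int A\,dR+\lambda^2\!\int W\,d\langle R\rangle\Big]\ge\mathbb E_\pi\big[W_{t_c}-\varepsilon_0+I\big].$$
The last term of $\omega$ contributes at least $-\frac5{12}I$. It therefore remains to show that $\mathbb E_\pi W_{t_c}\ge\mathbb P_\pi(t_c<t_b)-\varepsilon_0$.

The bet cannot end with $|R-1|=\alpha/2$, since that would give $W\ge\frac12\varepsilon_0e^{66\ell-64\ell}>1$. So on the event $t_c<t_b$, either $W_{t_c}=1$ or $V_{t_c}=64\ell$.

To bound the second possibility, use $\log b=X^b-\frac12\langle X^b\rangle-K^b$ to get
$$\sqrt b\;e^{V^b/16}\le\exp\big(\tfrac12X^b-\tfrac18\langle X^b\rangle\big).$$
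The right side has mean at most 1 at time $t_c$, and the same holds for $c$. Both $b$ and $c$ are at least $3\gamma/4$ at that time. If $V_{t_c}=64\ell$, then one of $V^b_{t_c}$ and $V^c_{t_c}$ is at least $32\ell$. Markov's inequality gives
$$\mathbb P_\pi(V_{t_c}=64\ell)\le\frac{2e^{-2\ell}}{\sqrt{3\gamma/4}}\le\varepsilon_0 . \qquad∎$$

The margin $\frac13\mathbb E_\pi I$ pays for both the approximation error and the sampling error.

**Lemma 4 (Robust test).** *Let $Z=Z^{b,c}$.*

1. *If $b=b^\circ$, then $\mathbb E^*Z+\eta\,\mathbb E^*|Z|\le2\varepsilon_0$.*
2. *If $c=b^\circ$, then $\mathbb E^*Z-\eta\,\mathbb E^*|Z|\ge\mathbb P_\pi(t_c<t_b)-4\varepsilon_0$.*

*Proof.* Put $Q=G/b$. Applying Lemma 1 to $\omega/b$ and to $|\omega|/b$ gives
$$\mathbb E^*Z=\mathbb E_\pi\int Q\,d\omega,\qquad \mathbb E^*|Z|\le\mathbb E_\pi\int Q\,d|\omega|.$$

On $\mathcal G$, consider any time at which $b\ge\gamma$ and $b^\circ\le\frac54b$. Lemma 2 gives $\max\{G,\gamma\}\le\max\{b^\circ/(1-\eta),\gamma\}\le2b$. Hence
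$$|Q-b^\circ/b|\le2\eta,\qquad Q\le2. \tag{9}$$
In both cases of the lemma, this applies throughout $[0,t_c]$. Off $\mathcal G$, both left sides in (9) are at most $B/\gamma$. By Lemma 3(1) and the choices of $\eta$ and $p_0$,
$$\Big|\mathbb E^*Z-\mathbb E_\pi\!\int\frac{b^\circ}{b}\,d\omega\Big|+\eta\,\mathbb E^*|Z|\le4\eta\,\mathbb E_\pi\|\omega\|+2p_0BM\le\tfrac13\mathbb E_\pi I+2\varepsilon_0 .$$
The ratio $b^\circ/b$ equals 1 in the first case and $R$ in the second. Parts 2 and 3 of Lemma 3 finish the proof. ∎

## C Proof of Theorem 2

*Concentration.* Over all candidates there are at most $2|\Pi|^{2m+1}$ statistics $H$ of the forms (3) and (4). Each is bounded by $M$, because the first bound in Lemma 3(1) holds path by path. Its variance is therefore at most $M$ times its absolute mean.

Let $\Lambda=\log(4|\Pi|^{2m+1}/\delta)$. Apply Bernstein's inequality under the data law, followed by the inequality $\sqrt{2xy}\le\eta x+y/(2\eta)$. Then pass from the data law to $\rho^*$. With probability at least $1-\delta$, every $H$ satisfies
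$$|\hat{\mathbb E}H-\mathbb E^*H|\le\eta\,\mathbb E^*|H|+\frac{M\Lambda}{\eta n}+3M\xi\le\eta\,\mathbb E^*|H|+\varepsilon_0+3M\xi. \tag{10}$$
The last step uses $Mm/\eta=O\big(B\ell^{14}/(\alpha^{12}\gamma^2)\big)$ and the assumption on $n$. We also note that $Y^b\ge0$, and that Lemma 1 gives $\mathbb E^*Y^b=\mathbb E_\pi[Q_{t_b}\varphi(b_{t_b})]$.

*Upper bound.* Take $b=b^\circ$. On $\mathcal G$, (9) gives $Q_{t_b}\le1+2\eta$.

If in addition $\min_tG_t>2\gamma$, then $b\ge(1-\eta)G>\gamma$ at all times. In that case $t_b=T$ and $\varphi(b_T)\le\varphi((1-\alpha)r_\pi)$. Otherwise $\tilde r_\pi=0$, and we use $\varphi(b_{t_b})\le\varphi(0)$. Off $\mathcal G$ we use $Q_{t_b}\le B/\gamma$. Together these give
$$(1+\eta)\,\mathbb E^*Y^b\le(1+\alpha)\,\mathbb E_\pi\varphi\big((1-\alpha)\tilde r_\pi\big)+\varepsilon_0 .$$
By Lemma 4(1) and (10), every challenger $c$ satisfies
$$\hat{\mathbb E}[Y^b+Z^{b,c}]\le(1+\alpha)\,\mathbb E_\pi\varphi\big((1-\alpha)\tilde r_\pi\big)+5\varepsilon_0+6M\xi .$$

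*Lower bound.* Let $b$ be arbitrary and take $c=b^\circ$. On $\mathcal G\cap\{t_c=t_b\}$, (9) gives $Q_{t_b}\ge1-\alpha/2-2\eta$. Hence $(1-\eta)Q_{t_b}\ge1-\alpha$.

On the same event, $\varphi(b_{t_b})\ge\varphi(r_\pi/(1-\alpha))$. Indeed, either $b_{t_b}=\gamma$, where $\varphi$ takes its largest value, or $t_b=T$ and $b_T=r_\pi/Q_T\le r_\pi/(1-\alpha)$. Therefore
$$(1-\eta)\,\mathbb E^*Y^b\ge(1-\alpha)\,\mathbb E_\pi\varphi\Big(\frac{r_\pi}{1-\alpha}\Big)-p_0-\mathbb P_\pi(t_c<t_b).$$
Adding Lemma 4(2) cancels the last term. With (10), we get
$$\hat{\mathbb E}[Y^b+Z^{b,c}]\ge(1-\alpha)\,\mathbb E_\pi\varphi\Big(\frac{r_\pi}{1-\alpha}\Big)-7\varepsilon_0-6M\xi .$$
Since $7\varepsilon_0+6M\xi\le\varepsilon'$, the theorem follows. ∎

## D Remaining Upper Bounds

*Proof of Theorem 1(a).* If $B/w^2\le k$, apply (5) with $\xi=0$ and with $\varepsilon/4$ in place of $\varepsilon$.

Otherwise we use maximum likelihood, with the standard analysis as in [6]. We may assume $k\le|\Pi|$. Consider the nonzero measures $\nu$ on $\Pi$ that have at most $k$ atoms, weights that are multiples of $\varepsilon/(8k)$, and total mass at most $1+\varepsilon/8$. There are at most $(10k|\Pi|/\varepsilon)^k$ of them. Choose one that maximizes $\prod_j\rho_\nu(\tau_j)$, where $\rho_\nu=\sum_{\pi'}\nu(\pi')\rho_{\pi'}$.

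Rounding $\mu$ upward shows that the maximum is at least $\prod_j\rho^*(\tau_j)$. Let $\bar\rho_\nu$ be the normalization of $\rho_\nu$, and let $h^2=\sum_\tau(\sqrt{\bar\rho_\nu}-\sqrt{\rho^*})^2$. If $h^2>\varepsilon/2$, then
$$\mathbb E^*\sqrt{\rho_\nu/\rho^*}\le(1+\varepsilon/16)(1-\varepsilon/4)\le e^{-\varepsilon/8}.$$
By Markov's inequality, such a $\nu$ is chosen with probability at most $e^{-n\varepsilon/8}$. A union bound shows that the chosen $\nu$ has $h^2\le\varepsilon/2$ with probability at least $1-\delta$. In that case $\bar\rho_\nu(E)\le2\rho^*(E)+2h^2$ for every $E$. So the policy that draws a member from the normalized $\nu$ and follows it is $\varepsilon$-safe. ∎

*Proof of Corollary 3.* The case $F=0$ is trivial. Otherwise let $\bar u$ be $u$ clipped to $[\kappa,B]$, and put $\varphi(u)=(\varphi_f(\bar u)-\varphi_f(B))/F$. Let $D=\mathbb E_\pi\varphi(r_\pi)$. Since $r_\pi\le B$, we have $D_f^\kappa(\pi)=\varphi_f(B)+FD$.

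By convexity, $u|\varphi_f'(u)|\le2(\varphi_f(u/2)-\varphi_f(u))\le2F$ almost everywhere on $[\kappa,B]$. So multiplying the argument by $(1-\alpha)^{\pm1}$ changes $\varphi$ by at most $4\alpha$.

Apply Theorem 2 with $\gamma=\alpha\kappa/2$, $\varepsilon=\alpha$ and $\xi=0$. Replacing $\tilde r_\pi$ by $r_\pi$ matters only if $G$ falls to $2\gamma$ and then ends above $\kappa$. Since $G$ is a nonnegative supermartingale, this has probability at most $2\gamma/\kappa=\alpha$. Hence
$$(1-\alpha)(D-4\alpha)-\alpha\le\hat D(\pi)\le(1+\alpha)(D+5\alpha)+\alpha,$$
which gives $|\hat D(\pi)-D|\le10\alpha$. ∎

*Proof of Proposition 4.* Use committees of size $m=\lceil C\frac Bw\log\frac{2B}{w\varepsilon}\rceil$. For $\pi\in\Pi_B$ and a committee $b$, let
$$U=\{\tau:\rho_\pi(\tau)>0,\ b_T(\tau)<w/4\}.$$
Reject $\pi$ if, for some committee, $\rho_\pi(U)\ge\varepsilon/2$ and the empirical frequency of $U$ is below $\frac34w\rho_\pi(U)$. Return any policy that is not rejected.

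The heavy mode satisfies $\rho^*(U)\ge w\rho_\pi(U)$ for every $U$. By Chernoff's bound, it is rejected with probability at most $|\Pi|^me^{-c_0nw\varepsilon}$.

A policy $\pi$ that is not $\varepsilon$-safe has $\rho_\pi(r_\pi\le w/6)>\varepsilon$. Call $\tau$ *misplaced* if $r_\pi\le w/6$ and $\tau\notin U$, or if $r_\pi\ge w/3$ and $\tau\in U$. For a committee drawn from $\mu$, each $\tau$ is misplaced with probability at most $e^{-c_0mw/B}\le w\varepsilon/(12B)$. Fix a committee whose misplaced set has at most this $\rho_\pi$-mass. Then $\rho_\pi(U)\ge\varepsilon/2$, and since $r_\pi\le B$,
$$\rho^*(U)\le\tfrac w3\rho_\pi(U)+\tfrac{w\varepsilon}{12}\le\tfrac w2\rho_\pi(U).$$
So $\pi$ survives with probability at most $e^{-c_0nw\varepsilon}$. A union bound finishes the proof. ∎

## E Proofs of the Lower Bounds

Both constructions use independent random parities $x\mapsto\langle\theta,x\rangle$, with $\theta$ uniform on $\mathbb F_2^d$. The *ideal experiment* replaces every evaluation of a parity by a fresh fair bit.

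**Lemma 5.** *Suppose each of $P$ parities is evaluated on each of $n$ independent demonstrations with probability at most $d/(4n)$, and on at most one test point. Suppose the points are independent and uniform, and that the choice of evaluations is independent of the points and of the parities. Then the real and ideal experiments are within $P\,2^{1-d/2}$ in total variation.*

*Proof.* Condition on the points and on the choice of evaluations. If the points of each parity are linearly independent, then all values are independent fair bits.

A list of $K+1$ uniform points is linearly dependent with probability at most $\sum_{j=0}^K2^{j-d}<2^{K+1-d}$. The number $K$ of demonstrations that use a given parity satisfies $\mathbb E\,2^K\le e^{d/4}\le2^{d/2}$. Summing over the parities gives the bound. ∎

*Proof of Theorem 1(b).* Set
$$B'=\min\{B,k-1\},\qquad J=\min\Big\{\Big\lfloor\frac{1/w-1}2\Big\rfloor,\Big\lfloor\sqrt{\frac{k-1}{B'}}\Big\rfloor\Big\},\qquad q'=J^2B'.$$
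Then $J\ge1$ and $q'\le k-1$. Using $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we also get $q/36\le q'\le q$. Let $d=\lfloor\frac14\log_2N\rfloor$, so that $2^{d/2}\ge80q$. Let $p=10\varepsilon$.

*The MDP and the class.* With probability $1-p$ the initial state is a null state, where all policies in $\Pi$ take the same null action. Otherwise it is uniform on pairs $(j,x)\in[J]\times\mathbb F_2^d$. The class contains two kinds of policy.

- For each side $S\in\{L,R\}$, the policy $\pi_S$ plays $(S,z)$ with $z$ uniform on $[B']$. Its spread is at most $B'$.
- For each name $i=(j,z,l)\in[J]\times[B']\times[J]$, each side $S$ and each $\theta,\theta'\in\mathbb F_2^d$, there is a deterministic policy. In state $(j',x)$ it plays $(S,z)$ if $j'=j$ and $\langle\theta,x\rangle=1$. Otherwise it plays its private action $(i,\langle\theta',x\rangle)$.

Thus $|\Pi|\le2+2q'4^d\le N$.

*The population.* Draw a side $S$ uniformly, and let $\bar S$ be the other side. Draw independent uniform vectors $\theta_{j,z}$ and $\theta'_i$. Give $\pi_S$ the weight $w_0=1/(2J+1)\ge w$. For each name $i=(j,z,l)$, give the weight $v=2w_0/(JB')$ to the policy with parameters $(i,\bar S,\theta_{j,z},\theta'_i)$. The weights sum to $w_0+2Jw_0=1$, there are $q'+1\le k$ modes, and $v\le1/q'$.

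*Reduction to the ideal experiment.* We count $\theta'_i$ as evaluated when demonstrator $i$ meets a non-null state. We count $\theta_{j,z}$ as evaluated when a demonstrator $(j,z,l)$ meets a state in block $j$. Each event has probability $pv$. We also evaluate all parities at a fresh non-null test state. These last values determine which actions have positive expert probability there.

If $n\le q'd/(4p)$, then Lemma 5 applies with $P\le2q'$. The two experiments are then within $4q'2^{-d/2}\le1/20$.

*The ideal experiment.* In a non-null state, each action $(S,z)$ has probability $w_0/B'$. Each action $(\bar S,z)$ has probability $Jv/2=w_0/B'$ as well. The probabilities of private actions do not depend on $S$. So the learner's action at the test state is independent of $S$ and of the test bits.

A side action is unsupported with probability $1/4$, namely when its side is $\bar S$ and the relevant bit is 0. Any other action is unsupported with probability at least $1/2$.

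*Conclusion.* In the real experiment, let $U\in[0,1]$ be the probability that the output policy takes an unsupported action, given a non-null state. We have shown that $\mathbb EU\ge\frac14-\frac1{20}=\frac15$. Hence $U>1/10$ with probability at least $1/9$, and on that event
$$\rho_{\hat\pi}(\rho^*=0)\ge pU>\varepsilon.$$
This holds on average over the population, so it holds for some fixed population. Finally, $q'd/(4p)\ge c_0\,q\log N/\varepsilon$. ∎

*Proof of Theorem 5.* The initial state is fixed. Action $0$ leads to a uniform state $(i,x)\in[k]\times\mathbb F_2^d$. Action $i\in[k]$ leads to $(i,x)$ with $x$ uniform. The second action is $L$, $R$ or $\bot$. For each side $S\in\{L,R\}$, the policy $\pi_S$ plays $0$ and then $S$.

Draw a side $S$ and vectors $\theta_1,\dots,\theta_k$ uniformly. The population consists of:

- with weight $1/2$, the policy that plays $0$ and then $\bot$;
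- for each $i$, with weight $1/(6k)$, the policy that plays $i$ and then $S$;
- for each $i$, with weight $1/(3k)$, the policy that plays $i$, and then $\bar S$ if $\langle\theta_i,x\rangle=1$ and $\bot$ otherwise.

Let $\Pi$ contain $\pi_L$, $\pi_R$ and all policies of these forms. It has at most $7k2^d$ members.

Formula (1) also holds for average state-action distributions, in which each of the two steps has mass $1/2$. At the first step, both candidates have density ratio $1/2$. At the second step, $\pi_S$ has ratio $1/6$ everywhere. The policy $\pi_{\bar S}$ has ratio 0 on at least half of its mass and ratio $1/3$ on the rest. So the divergence of $\pi_{\bar S}$ exceeds that of $\pi_S$ by at least
$$\tfrac12\Big[\tfrac12\varphi_f(0)+\tfrac12\varphi_f(1/3)-\varphi_f(1/6)\Big]=\tfrac14\big[f(0)+f(1/3)-2f(1/6)\big].$$

If $n\le3kd/4$, Lemma 5 puts the real experiment within $k\,2^{1-d/2}\le1/10$ of the ideal one. In the ideal experiment, the action pairs $(i,L)$ and $(i,R)$ each have probability $1/(6k)$, independently of $x$. The data are therefore independent of $S$, and any algorithm errs with probability $1/2$. In the real experiment it errs with probability at least $2/5$ on average, and hence for some fixed population. ∎
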